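# A Short Proof of the Multi-Server Bound in Robust Queueing Theory

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main performance result of Bandi, Bertsimas and Youssef (2015). It is a closed form bound on the worst case system time in an initially empty first-come first-served queue with $m$ servers and traffic intensity below one, when arrivals and services lie in their polyhedral uncertainty sets. The proof rests on one observation: every job starts service on arrival, or else no later than the completion of some job at least $m$ positions ahead of it. The same observation yields their bound for unequal tail coefficients and their exact worst case formula for given nonnegative inter-arrival times. We also revisit their departure theorem for adversarial servers. For nonnegative inter-arrival times, we prove it under an explicit condition on the arrival parameters, which always holds for one server. We show that the condition cannot be weakened, and that without it the theorem holds up to an additive error of at most $m-1$ mean inter-arrival times.

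*Key words:* Queueing Theory, Robust Optimization, Multi-Server Queues, Sample Path Analysis

## 1. Introduction

Lindley (1952) described the single-server queue by a recursion whose solution is a maximum of partial sums. With several servers, a short job can overtake a long one, and the recursions of Kiefer and Wolfowitz (1955) and Krivulin (1994) must reorder their variables at every step. This reordering is the main obstacle to explicit formulas.

One way to obtain explicit bounds is to replace distributions by deterministic constraints, as in Cruz (1991) and Bertsimas et al. (2011). Bandi, Bertsimas and Youssef (2015), henceforth BBY, chose constraints on the scale of the central limit theorem and of its heavy-tailed analogue. Their main performance result (Theorem 3) bounds the system time in a first-come first-served (FCFS) queue with any number of servers. Later work treats transient behavior (Bandi et al. (2018)), multiple classes (Bandi et al. (2019)), and single-server queues with dependence or abandonment (Whitt and You (2018), You (2026)). We are not aware of a simplification of the multi-server proof in this literature.

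BBY reach their theorem through three propositions. They solve the recursion for auxiliary policies that forbid overtaking. They then optimize an initial segment of the service times with the remaining ones fixed, and show that a nondecreasing optimizer exists. Finally, they transfer the result to FCFS by an induction with a case analysis. The present proof differs in two respects.

**(a) No Auxiliary System:** We bound each FCFS sample path directly, whether or not overtaking occurs on it.

**(b) No Optimization over Service Times:** The bound uses one service constraint and one arrival constraint. A worst case sequence is needed only for the exact formula, where it suffices to evaluate it.

Several ingredients are borrowed. The model, the extremal service times with their no-overtaking property, and the final scalar maximization are due to BBY. Our inequality on order statistics is one term of the min-max formula in Lemma 1 of Krivulin (1994). Tracing a chain of jobs backward is a standard device, used in solving Lindley's recursion and in the analysis of list scheduling by Graham (1969). Our contribution is to notice that the chain can be taken with steps of at least $m$, so that the service uncertainty set applies to it as it stands.

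The paper is organized as follows. Numbered statements of BBY refer to the authors' manuscript.

**(a)** Section 2 states the model.

**(b)** Section 3 proves the closed form bound (Theorems 2, 3 and 8 of BBY) and the exact formula (their Proposition 4).

**(c)** Section 4 gives a short proof of a corrected form of the departure theorem (their Theorem 4), and a counterexample to its unrestricted form.

No result of BBY is used in the proofs.

## 2. The Framework

Jobs $1,\ldots,n$ arrive at an initially empty FCFS queue with $m\ge 1$ identical servers. The inter-arrival times are $\mathbf T=(T_1,\ldots,T_n)$ and the service times are $\mathbf X=(X_1,\ldots,X_n)$. Job $\ell$ arrives at time $A_\ell=T_1+\cdots+T_\ell$, with $A_0=0$. It completes at time $C_\ell$, and its system time is $S_\ell=C_\ell-A_\ell$.

### 2.1. Queue Dynamics

Job $\ell$ starts service as soon as it has arrived and at most $m-1$ of its predecessors remain in the system. Hence, as in Krivulin (1994),

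$$
C_\ell=\max\left(A_\ell,\,C_{(\ell-m)}\right)+X_\ell, \tag{1}
$$

where $C_{(\ell-m)}$ is the $(\ell-m)^{th}$ smallest of $C_1,\ldots,C_{\ell-1}$. For $\ell\le m$, the second argument of the maximum is omitted.

### 2.2. The Model of Uncertainty

Fix rates $\lambda,\mu>0$, variability parameters $\Gamma_a,\Gamma_s\ge0$ and tail coefficients $\alpha_a,\alpha_s\in(1,2]$. The traffic intensity is $\rho=\lambda/(m\mu)$. For $x\ge 0$, let

$$
F(x)=\frac{x}{\mu}+\Gamma_s\,x^{1/\alpha_s}
\qquad\text{and}\qquad
G(x)=\frac{x}{\lambda}-\Gamma_a\,x^{1/\alpha_a}. \tag{2}
$$

The function $F$ is increasing and concave, $G$ is convex, and $F(0)=G(0)=0$. Let $\nu=\lfloor (n-1)/m\rfloor$, and divide the jobs into the blocks $J_i=\{j\le n: im<j\le (i+1)m\}$, for $i=0,\ldots,\nu$. In this notation, the uncertainty sets of BBY are as follows.

ASSUMPTION 1. **(Uncertainty Sets)**

**(a)** *The vector $\mathbf T$ lies in the set $\mathcal U^a$ defined by*

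$$A_n-A_{n-d}\ge G(d),\qquad 0\le d\le n.$$

**(b)** *The vector $\mathbf X$ lies in the set $\mathcal U^s_m$ defined by*

$$\sum_{j\in I}X_j\le F(|I|),\qquad\text{for every set } I \text{ with at most one job from each block.}$$

We take all times to be nonnegative, although these polyhedra also contain vectors with negative entries. The proofs in Section 3.1 do not use signs, so they cover those vectors too, with Eq. (1) as the definition of $C_\ell$.

Let $\widehat S_n(\mathbf T)$ be the worst case value of $S_n$ over $\mathbf X\in\mathcal U^s_m$, and let $\widehat S_n$ be the worst case value of $\widehat S_n(\mathbf T)$ over $\mathbf T\in\mathcal U^a$. We write $z^+=\max(z,0)$.

## 3. Worst-Case Performance Analysis

We first bound the system time on an arbitrary sample path and deduce the main theorem. We then compute the worst case exactly.

### 3.1. The Closed Form Bound in a Multi-Server Queue

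PROPOSITION 1. *For every $\mathbf T$ and every $\mathbf X\in\mathcal U^s_m$, there are integers $p\ge0$ and $d$, with $pm\le d\le n-1$, such that*

$$
S_n\le F(p+1)-\left(A_n-A_{n-d}\right). \tag{3}
$$

*Proof of Proposition 1.* The $k^{th}$ smallest entry of a list is at most the largest of any $k$ of its entries. Hence, for $\ell>m$,

$$
C_{(\ell-m)}\le\max\left(C_1,\ldots,C_{\ell-m}\right). \tag{4}
$$

By Eq. (1), every job $\ell$ therefore satisfies

$$
C_\ell=A_\ell+X_\ell
\qquad\text{or}\qquad
C_\ell\le C_i+X_\ell\ \text{ for some } 1\le i\le \ell-m .
$$

Start at $\ell=n$, and pass from $\ell$ to $i$ until the first alternative holds. This gives jobs $n=j_0>j_1>\cdots>j_p\ge 1$, spaced at least $m$ apart, with

$$
C_n\le A_{j_p}+X_{j_0}+\cdots+X_{j_p}.
$$

These jobs lie in distinct blocks, so their service times sum to at most $F(p+1)$. Subtracting $A_n$ gives Eq. (3) with $d=n-j_p\ge pm$. □

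THEOREM 1 **(Closed Form Bound on the System Time).** *Consider an initially empty $m$-server FCFS queue with $\mathbf T\in\mathcal U^a$, $\mathbf X\in\mathcal U^s_m$ and $\rho<1$. With $\alpha=\min(\alpha_a,\alpha_s)$,*

$$
\widehat S_n\le\frac{\alpha-1}{\alpha^{\alpha/(\alpha-1)}}\cdot
\frac{\lambda^{1/(\alpha-1)}\left(\Gamma_a+\Gamma_s/m^{1/\alpha}\right)^{\alpha/(\alpha-1)}}{(1-\rho)^{1/(\alpha-1)}}+\frac m\lambda . \tag{5}
$$

*Proof of Theorem 1.* Take $p$ and $d$ from Proposition 1 and let $y=d+m$, so that $1\le p+1\le y/m$. By Eq. (3) and Assumption 1(a),

$$
S_n\le F(y/m)-G(d)
\le\frac{y}{m\mu}+\Gamma_s\left(\frac ym\right)^{1/\alpha}-\frac{y-m}{\lambda}+\Gamma_a\,y^{1/\alpha}
=\beta y^{1/\alpha}-\delta y+\frac m\lambda ,
$$

where $\beta=\Gamma_a+\Gamma_s/m^{1/\alpha}$ and $\delta=(1-\rho)/\lambda>0$. Over $y\ge0$, the concave function $\beta y^{1/\alpha}-\delta y$ is largest at $y^*=\left(\beta/(\alpha\delta)\right)^{\alpha/(\alpha-1)}$, where it equals $(\alpha-1)\delta y^*$. This value is the first term in Eq. (5). □

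The case $\alpha_a=\alpha_s$ is Theorem 3 of BBY, and the case $\alpha_a\ne\alpha_s$ is their Theorem 8.

### 3.2. The Exact Worst Case

The *adversarial service times* of BBY are

$$
\widehat X_j=F(\nu-i+1)-F(\nu-i),\qquad j\in J_i,\quad i=0,\ldots,\nu. \tag{6}
$$

THEOREM 2 **(Exact Worst Case System Time).** *In an initially empty $m$-server FCFS queue, for every $\mathbf T\ge0$,*

$$
\widehat S_n(\mathbf T)=\max_{0\le p\le\nu}\Big\{F(p+1)-\left(A_n-A_{n-pm}\right)\Big\}, \tag{7}
$$

*and this value is attained at $\widehat{\mathbf X}$. The worst case over nonnegative $\mathbf T\in\mathcal U^a$ is*

$$
\widehat S_n=\max_{0\le p\le\nu}\Big\{F(p+1)-G(pm)^+\Big\}. \tag{8}
$$

*Proof of Theorem 2.* In Proposition 1 we have $p\le\nu$ and $A_{n-d}\le A_{n-pm}$. The right side of Eq. (7) is thus an upper bound.

Since $F$ is increasing and concave, the sequence $\widehat{\mathbf X}$ is positive and nondecreasing. The total service time of $q$ jobs from distinct blocks is therefore largest for the last $q$ blocks, where it telescopes to $F(q)$. Hence $\widehat{\mathbf X}\in\mathcal U^s_m$.

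FCFS jobs start in order, so under any nondecreasing service times they also finish in order. Eq. (1) then reads

$$
C_\ell=\max\left(A_\ell,\,C_{\ell-m}\right)+X_\ell. \tag{9}
$$

Apply this with $\mathbf X=\widehat{\mathbf X}$ to the jobs $n,n-m,\ldots,n-pm$, one from each of the last $p+1$ blocks. We get $C_n\ge A_{n-pm}+F(p+1)$ for every $p\le\nu$, which proves Eq. (7).

Every nonnegative $\mathbf T\in\mathcal U^a$ satisfies $A_n-A_{n-d}\ge G(d)^+$. Equality holds for all $d$ at once when $T_{n-d+1}=G(d)^+-G(d-1)^+$ for $d=1,\ldots,n$. These times are nonnegative, because $G^+$ is convex with a minimum at zero and hence nondecreasing. Eq. (8) now follows from Eq. (7). □

### 3.3. Implications and Insights

**(a) Why Overtaking Is Harmless:** BBY link a job to the previous job on the same server. That job depends on the service times and can lie in the same block. Eq. (4) instead supplies a job that finishes no earlier and is at least $m$ positions back. The chain may move between servers, which costs nothing because the constraints of $\mathcal U^s_m$ do not refer to servers.

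**(b) The Single-Server Queue:** For $m=1$, BBY use a larger set that constrains only the sums $X_k+\cdots+X_n$. With one server and nonnegative times, $C_{(\ell-1)}=C_{\ell-1}$, so the chain can be taken to be $n,n-1,\ldots,n-p$. Only those sums are then used, and both theorems hold for the larger set. This recovers their Theorem 2 and Proposition 1.

**(c) The Positive Part:** Eq. (7) is Proposition 4 of BBY, with $p=\nu-k$. Their Eq. (45) is our Eq. (8) with $G$ in place of $G^+$. It results from maximizing the right side of Eq. (7) over $\mathcal U^a$ with negative entries allowed, the maximizer being $T_{n-d+1}=G(d)-G(d-1)$. The two expressions agree whenever $G(m)\ge0$.

## 4. Departures under Adversarial Servers

When service times are nondecreasing, jobs leave in order, and the inter-departure times are $D_i=C_i-C_{i-1}$, with $C_0=0$. Theorem 4 of BBY asserts that $\mathbf D\in\mathcal U^a$ whenever $\mathbf T\in\mathcal U^a$, $\mathbf X=\widehat{\mathbf X}$ and $\rho<1$. For $m\ge 2$ this needs a correction, because several servers can finish at the same instant.

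### 4.1. Departure Times

THEOREM 3 **(Departures under Nondecreasing Service Times).** *Consider an initially empty $m$-server FCFS queue with nonnegative $\mathbf T\in\mathcal U^a$ and $0\le X_1\le\cdots\le X_n$. For $0\le k<n$, write $d=n-k=qm+r$ with integers $q\ge 0$ and $0\le r<m$. Then*

$$
\sum_{i=k+1}^nD_i=C_n-C_k\ \ge\ G(d)-G(r)^+\ \ge\ G(d)-\frac{m-1}{\lambda}. \tag{10}
$$

*In particular, $\mathbf D\in\mathcal U^a$ provided that*

$$
\lambda\Gamma_a\ge(m-1)^{1-1/\alpha_a}, \tag{11}
$$

*a condition that always holds for $m=1$.*

*Proof of Theorem 3.* The last inequality in Eq. (10) follows from $G(r)^+\le r/\lambda$, so we prove the first. If $k=0$, then $C_n\ge A_n\ge G(n)$. If $q=0$, then $G(d)-G(r)^+\le0$. Otherwise, let $g=\left(G(d)-G(r)\right)/(qm)$ be the slope of the chord of $G$ over $[r,d]$.

**Case 1.** Suppose $X_k\ge mg$. Applying Eq. (9) $q$ times gives

$$
C_n-C_k\ge C_{k+qm}-C_k\ge qX_k\ge G(d)-G(r).
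$$

**Case 2.** Suppose $X_k<mg$. Unroll Eq. (9) from job $k$ back to a job $k-pm$, with $p\ge 0$, that starts on arrival. This gives $C_k\le A_{k-pm}+(p+1)X_k$. Since also $C_n\ge A_n+X_k$,

$$
C_n-C_k\ge G(d+pm)-pX_k\ge G(d)+p\,(mg-X_k)\ge G(d).
$$

The first inequality uses Assumption 1(a), and the second uses the convexity of $G$.

Both cases imply Eq. (10). Finally, Eq. (11) is equivalent to $G(m-1)\le0$. By convexity it gives $G(r)^+=0$ for all $0\le r<m$, and hence $\mathbf D\in\mathcal U^a$. □

### 4.2. Necessity of the Condition

PROPOSITION 2. *Suppose Eq. (11) fails. Fix any $\mu$ and $\alpha_s$, and take $\Gamma_s$ large enough that $x=F(2)-F(1)\ge(2m-1)/\lambda$. For every multiple $n\ge2m$ of $m$, there is a nonnegative $\mathbf T\in\mathcal U^a$ for which the adversarial service times give $\mathbf D\notin\mathcal U^a$.*

*Proof of Proposition 2.* Since Eq. (11) fails, $m\ge2$ and $G(m-1)>0$. Let $T_i=0$ for $n-2m+2\le i\le n-1$, and let $T_i=x$ otherwise. For $1\le d\le 2m-1$, the last $d$ inter-arrival times sum to $x\ge d/\lambda$. Each further term adds $x\ge1/\lambda$. Hence $\mathbf T\in\mathcal U^a$.

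Each of the first $n-2m$ jobs has service time at most $x$, so it leaves by the next arrival. The $m$ jobs of $J_{\nu-1}$ thus reach an empty system together, at some time $t$, and all finish at $t+x=A_n$. The $m$ jobs of $J_\nu$ then start together and finish together. Therefore $C_n-C_{n-m+1}=0<G(m-1)$. □

### 4.3. Implications and Insights

**(a) A Small Counterexample:** Take $m=2$, $n=4$, $\lambda=\mu=1$, $\alpha_a=\alpha_s=2$, $\Gamma_a=1/2$ and $\Gamma_s=5$. Then $\rho=1/2$ and $x=5\sqrt2-4>3$. With $\mathbf T=(x,0,0,x)$ and $\widehat{\mathbf X}=(x,x,6,6)$, the completion times are $(2x,\,2x,\,2x+6,\,2x+6)$. Thus $D_4=0$, whereas $\mathcal U^a$ requires $D_4\ge1/2$. The last case of the proof in BBY infers from $h(0)<0$ that a concave function $h$ is decreasing. In this example $h(z)=F(z)-G(2z+1)$, and $h(0)<0<h(1)$.

**(b) Consequences for Networks:** The error in Eq. (10) is at most $(m-1)/\lambda$, whatever the values of $n$, $k$ and $\rho$. Over long windows, the departures therefore obey the arrival constraints up to a constant. The network theorem of BBY (their Theorem 7) invokes the exact inclusion at every node, so that step requires Eq. (11) or an error term. We do not treat their superposition, thinning or network statements here.

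## 5. Concluding Remarks

The multi-server bound of BBY follows from one inequality on order statistics, iterated along a chain of jobs spaced at least $m$ apart, and one scalar maximization. Evaluating their adversarial sequence then gives the exact worst case for nonnegative inter-arrival times. For such arrivals, their departure theorem reduces to comparing one service time with one chord of the arrival envelope. It holds as stated under Eq. (11), and with the correction in Eq. (10) otherwise.
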